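\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Capacity Region of the Symmetric Linear Deterministic Butterfly Network with Relay-Source Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric linear deterministic butterfly network (BFN) with a full-duplex relay and out-of-band relay-source feedback is revisited. Chaaban, Sezgin, and Tuninetti determined its capacity region by designing four schemes for four parameter regimes, each followed by a Fourier-Motzkin elimination. A self-contained proof is given here in which one explicit linear code covers all parameter values. Feedback is first removed from the problem: bits that both sources add to their inputs cancel at the relay, and reach the destinations as if the relay had sent them. The code for the resulting network attains every integer point of the region with no errors and a delay of at most four channel uses. The converse follows by counting.
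\end{abstract}

\begin{IEEEkeywords}
Butterfly network, linear deterministic model, feedback, interference neutralization, capacity region.
\end{IEEEkeywords}

\section{Introduction}
Ahlswede {\em et al.} \cite{ACLY} used the butterfly network to show that a node shared by several information flows can do better by coding than by routing. In its wireless form, two sources have no link to their own destinations. They communicate through a common relay, and each of them is overheard by the destination of the other. Avestimehr and Ho \cite{AH} treated a half-duplex relay, using the linear deterministic model of \cite{ADT} as a guide to the Gaussian case. Chaaban, Sezgin, and Tuninetti \cite{CST} (see also \cite{CSTbook}) let the relay be full-duplex and gave it a feedback link to the sources. They found the capacity region of the symmetric linear deterministic network, and showed that one bit of feedback can be worth two bits of sum-rate.

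The achievability proof in \cite{CST} distinguishes four parameter regimes. Each has its own arrangement of signals, its own backward decoder, and between four and eight auxiliary rates, which are removed by Fourier-Motzkin elimination. The converse specializes the cut-set bound and the cooperation bound of \cite{Tuninetti}. Later work on the related network with direct links also uses several schemes and backward decoding \cite{GCS}. We are not aware of a proof of the result of \cite{CST} along different lines.

\subsection{Contributions}
This paper gives a simpler proof of the capacity theorem of \cite[Thms.~1 and 2]{CST}, for all values of the four channel parameters. No outside result is needed. The proof has three ingredients.
\begin{itemize}
\item \textbf{Removal of feedback}: The relay feeds back the bits that it wants to place on levels beyond its reach, and both sources add these bits, unchanged, to their inputs. This is invisible at the relay, so no level has to be reserved for it there. The two feedback strategies of \cite{CST}, and the distinction between weak and strong relay-destination links, become unnecessary.
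\item \textbf{One code for all parameters}: After a renumbering of the destination levels, a single formula describes the encoders and another describes the relay. Each desired bit is the sum of at most two received bits. There is no backward decoding, and there are no auxiliary rates to eliminate.
\item \textbf{A counting converse}: Each upper bound is the length of a list of bits from which the messages can be reconstructed.
\end{itemize}

The way in which an individual bit is relayed is not new. We use decode-forward \cite{CEG}, compute-forward \cite{NG}, and interference neutralization \cite{MDFT}, the last in the cooperative form of \cite{AH,YT,CST}. The idea of letting a decode-forward signal overlap a neutralized signal is from \cite{CST}, as is that of feeding back a sum of source bits. Cancelling a commonly known signal at one receiver is the zero-forcing familiar from transmitter cooperation \cite{PV,WT}. The lists in our converse correspond to the cuts and the side information used in \cite{CST,Tuninetti}. Our contribution is the reduction to a network without feedback, and the single code that this reduction makes possible.

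\subsection{Paper Organization}
Sect.~\ref{sec:model} contains the model and Sect.~\ref{sec:upper} the upper bounds, which are proved in the Appendix. Feedback is removed in Sect.~\ref{sec:strategies}, and the code is constructed in Sect.~\ref{sec:code}. Sect.~\ref{sec:gain} reads off the gain due to feedback, and Sect.~\ref{sec:summary} is a summary.

\subsection{Notation}
Signals are binary and are added modulo 2. We write $x(i)$ for a signal in channel use $i$, $x^N$ for $(x(1),\dots,x(N))$, and $x^{[\ell]}$ for the bit sequence on level $\ell$ of $x$. Signals vanish for $i\le0$. An identity without a time index holds in every channel use. The operator $\Delta$ is a delay by \emph{two} channel uses, $(\Delta x)(i)=x(i-2)$. Finally, $(a)^+=\max\{a,0\}$.

\section{The Linear Deterministic Butterfly Network with Feedback}
\label{sec:model}
The network has a relay (node 0), two sources (nodes 1 and 2), and two destinations (nodes 3 and 4). Non-negative integers $n_s$, $n_c$, $n_r$, and $n_f$ give the strengths of the source-relay, cross, relay-destination, and feedback links. Let $q$ be their maximum and $\mathbf S$ the $q\times q$ down-shift matrix, so that $\mathbf S^{q-n}$ moves the top $n$ bits of a vector to the bottom and discards the others. The sources send $X_1,X_2\in\mathbb F_2^q$, the relay sends $X_r,X_f\in\mathbb F_2^q$, and the outputs are
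\begin{subequations}
\label{eq:model}
\begin{align}
Y_0&=\mathbf S^{q-n_s}(X_1+X_2),\\
Y_1=Y_2&=\mathbf S^{q-n_f}X_f,\\
Y_3&=\mathbf S^{q-n_c}X_2+\mathbf S^{q-n_r}X_r,\\
Y_4&=\mathbf S^{q-n_c}X_1+\mathbf S^{q-n_r}X_r.
\end{align}
\end{subequations}
In a code of length $N$, source $j$ has a message $M_j$, uniform over $\lceil2^{NR_j}\rceil$ values and independent of the other message. Its input $X_j(i)$ is a function of $(M_j,Y_j^{i-1})$, and the relay inputs $X_r(i),X_f(i)$ are functions of $Y_0^{i-1}$. Node $j+2$ estimates $M_j$ from $Y_{j+2}^N$. A pair $(R_1,R_2)$ is achievable if both error probabilities can be made to vanish as $N\to\infty$. The capacity region is the closed convex hull of the achievable pairs.

We use the abbreviations
\begin{equation}
\label{eq:mhk}
m=\max\{n_c,n_r\},\qquad h=(n_s-n_c)^+,\qquad k=\min\{n_s,n_r+n_f,m\},\qquad d=m-k.
\end{equation}

The levels of a source are numbered from the top. Thus levels $1,\dots,n_s$ reach the relay and levels $1,\dots,n_c$ reach a destination. The $h$ levels with $n_c<\ell\le n_s$ are called \emph{hidden}.

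At a destination, only the lowest $m$ components can be non-zero. For $\ell\le n_c$, we give the number $\ell$ to the component on which source level $\ell$ arrives. The other $m-n_c$ components get the numbers $n_c+1,\dots,m$, although they lie on top. With this numbering, \emph{the relay reaches exactly the levels $m-n_r+1,\dots,m$}. Indeed, these are the lowest $n_r$ components if $n_r\le n_c$, and all $m$ components otherwise.

\section{Upper Bounds for the Linear Deterministic BFN with Feedback}
\label{sec:upper}
The converse half of the capacity theorem of \cite{CST} reads as follows.
\begin{theorem}
\label{thm:outer}
Every pair $(R_1,R_2)$ in the capacity region of the network \eqref{eq:model} satisfies
\begin{subequations}
\label{eq:region}
\begin{align}
0\le R_j&\le k,\qquad j=1,2,\label{eq:single}\\
R_1+R_2&\le m+n_c,\label{eq:sumA}\\
R_1+R_2&\le m+h,\label{eq:sumB}\\
R_1+R_2&\le n_s+n_c.\label{eq:sumC}
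\end{align}
\end{subequations}
\end{theorem}
The proof is in the Appendix. Its principle is that an observer who knows the relay's transmissions and one message can reproduce what the other destination receives, and so learns both messages.

\section{Achievable Strategies}
\label{sec:strategies}
The first assertion of the next theorem is the achievability half of the result of \cite{CST}. The second is a by-product of our code.
\begin{theorem}
\label{thm:inner}
Every pair satisfying \eqref{eq:region} lies in the capacity region of the network \eqref{eq:model}. If in addition $R_1$ and $R_2$ are integers, the pair is achieved by a linear code that makes no errors and delivers each bit at most four channel uses after it is first sent.
\end{theorem}
We prepare the proof here and complete it in Sect.~\ref{sec:code}.

\subsection{Feedback}
Consider the following \emph{reduced network}. It has no feedback, and its relay reacts with a delay of two channel uses but reaches the $k$ levels $d+1,\dots,m$. Precisely, source $j$ sends $x_j(i)\in\mathbb F_2^q$, a function of $M_j$ alone. The relay observes
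\begin{equation}
\label{eq:redrelay}
y_0^{[\ell]}=x_1^{[\ell]}+x_2^{[\ell]},\qquad 1\le\ell\le n_s,
\end{equation}
and sends $z(i)\in\mathbb F_2^m$, a function of $y_0^{i-2}$ with $z^{[\ell]}=0$ for $\ell\le d$. Node 3 observes
\begin{equation}
\label{eq:reddest}
y_3^{[\ell]}=
\begin{cases}
z^{[\ell]}+x_2^{[\ell]},&1\le\ell\le n_c,\\
z^{[\ell]},&n_c<\ell\le m,
\end{cases}
\end{equation}
and node 4 observes the same with $x_1$ in place of $x_2$.

\begin{lemma}
\label{lem:feedback}
Any code for the reduced network can be run on the network \eqref{eq:model}, with the same observations at the relay and the destinations in every channel use.
\end{lemma}
\begin{proof}
The relay sends the levels $\ell>m-n_r$ of $z$ by itself. The only other levels on which $z$ can be non-zero form the set $F=\{\ell:d<\ell\le m-n_r\}$. By \eqref{eq:mhk},
\[
|F|=(k-n_r)^+\le n_f,\qquad F\subseteq\{1,\dots,n_c\}.
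\]
Let $v(i)\in\mathbb F_2^q$ agree with $z(i)$ on $F$ and vanish elsewhere. The relay knows $v(i)$ after channel use $i-2$ and feeds its $|F|$ bits back in channel use $i-1$. (The vector $v(1)$ is a constant and needs no feedback.) The sources then send
\[
X_j(i)=x_j(i)+v(i),\qquad j=1,2.
\]
Since $X_1+X_2=x_1+x_2$, the relay observes \eqref{eq:redrelay}. Each destination hears exactly one source, and so receives one copy of $v$. This supplies the missing levels of $z$ and gives \eqref{eq:reddest}.
\end{proof}

\subsection{Shared and exclusive streams}
In our code, the relay of the reduced network forwards $k$ streams of one bit per channel use. An \emph{exclusive} stream carries the bits of one source (decode-forward). A \emph{shared} stream carries the sum of bits of both sources. A shared stream needs a cross level, over which each destination obtains the unwanted summand, and one spare level. The spare level can be one of the $d$ destination levels left empty by the relay, where the unwanted summand is seen alone (compute-forward). It can also be one of the $h$ hidden levels, which gives the sum to the relay early enough for the unwanted summand to be cancelled in the air (neutralization). This suggests that the number of shared streams should be
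\begin{equation}
\label{eq:t}
t=\min\{k,\ n_c,\ d+h\}.
\end{equation}
We show next that this number is attained.

\section{Achievability for All Channel Parameters}
\label{sec:code}

\subsection{A toy example}
Take $(n_c,n_s,n_r,n_f)=(2,3,1,1)$, as in \cite{CST}. Then $m=k=2$, $d=0$, $h=t=1$, and $F=\{1\}$. Source 1 has two bit sequences $a_1,b$, and source 2 has one sequence $a_2$. In the reduced network let
\[
x_1=(\Delta a_1,\ b,\ a_1),\qquad x_2=(\Delta a_2,\ 0,\ a_2),\qquad z=(\Delta(a_1+a_2),\ \Delta b).
\]
The relay reads $b$ and $a_1+a_2$ on its levels 2 and 3, so it can form $z$. The destinations observe $y_3=(\Delta a_1,\Delta b)$ and $y_4=(\Delta a_2,b+\Delta b)$, which gives the rate pair $(2,1)$. In the actual network the relay cannot reach level 1, and the two sources add $\Delta(a_1+a_2)$ there on its behalf.

\subsection{The general code}
\begin{lemma}
\label{lem:code}
Let $R_1,R_2$ be integers with
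\begin{equation}
\label{eq:pentagon}
0\le R_1\le k,\qquad 0\le R_2\le k,\qquad R_1+R_2\le k+t.
\end{equation}
For every $N$, the reduced network has a linear code in which source $j$ sends $R_j$ new bits in each channel use $i=1,\dots,N$, and node $j+2$ recovers them without error by the end of channel use $i+4$.
\end{lemma}
The next three steps prove the lemma, and the fourth deduces Thm.~\ref{thm:inner}.

\subsubsection{Encoding}
Streams $1,\dots,t$ are shared and streams $t+1,\dots,k$ are exclusive. Source $j$ uses $\min\{R_j,t\}$ shared streams and $(R_j-t)^+$ exclusive ones. By \eqref{eq:pentagon} and $t\le k$, we have $(R_1-t)^++(R_2-t)^+\le k-t$, so the sources can be given disjoint sets of exclusive streams. Let $u_j^{[\ell]}(i)$ be the new bit of source $j$ on stream $\ell$ in channel use $i$. It is zero if source $j$ does not use the stream, if $\ell>k$, or if $i\notin\{1,\dots,N\}$.

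The streams to be neutralized, and their spare levels, are
\[
B=\{\ell:d<\ell\le t\},\qquad \ell^*=n_c+\ell-d\quad(\ell\in B).
\]
For $\ell\in B$, \eqref{eq:t} gives $\ell\le n_c$ and $1\le\ell-d\le h$. Hence the $\ell^*$ are distinct hidden levels, and none of them lies in $B$. Source $j$ sends
\begin{equation}
\label{eq:enc}
\begin{aligned}
x_j^{[\ell^*]}&=u_j^{[\ell]},\qquad x_j^{[\ell]}=u_j^{[\ell^*]}+\Delta u_j^{[\ell]}&&\text{for }\ell\in B,\\
x_j^{[\ell]}&=u_j^{[\ell]}&&\text{on all other levels.}
\end{aligned}
\end{equation}
In words, each stream in $B$ trades places with a hidden level and leaves a delayed copy behind.

\subsubsection{Relay processing}
Put $w^{[\ell]}=u_1^{[\ell]}+u_2^{[\ell]}$. By \eqref{eq:redrelay} and \eqref{eq:enc},
\[
w^{[\ell]}=y_0^{[\ell^*]},\qquad w^{[\ell^*]}=y_0^{[\ell]}+\Delta y_0^{[\ell^*]}\qquad\text{for }\ell\in B,
\]
and $w^{[\ell]}=y_0^{[\ell]}$ on all other levels up to $n_s$. As $k\le n_s$, the relay knows $w^{[1]}(i),\dots,w^{[k]}(i)$ after channel use $i$. For $\ell=1,\dots,k$ it sends
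\begin{equation}
\label{eq:relay}
z^{[\bar\ell]}=\Delta w^{[\ell]},\qquad\text{where}\quad
\bar\ell=\begin{cases}\ell,&\ell>d,\\ m+1-\ell,&\ell\le d,\end{cases}
\end{equation}
and it sends zero on the remaining levels. If $\ell\le\min\{d,k\}$, then $m=d+k$ gives $\bar\ell>\max\{d,k\}$. The levels $\bar\ell$ are therefore distinct and lie in $\{d+1,\dots,m\}$, so \eqref{eq:relay} is a valid relay input.

\subsubsection{Decoding at the destinations}
The construction treats the two sources alike, so it suffices to consider node 3. Hidden levels do not reach this node. Consequently, on a level $\lambda\notin B$, the cross link contributes $u_2^{[\lambda]}$ if $\lambda\le n_c$ and nothing otherwise. In particular it contributes nothing if $\lambda>k$. Let $\ell$ be a stream used by source 1.
\begin{itemize}
\item \emph{Decode-forward, $\ell>t$.} Here $u_2^{[\ell]}=0$. Level $\bar\ell$ either equals $\ell$ or exceeds $k$, so the cross link contributes nothing to it. Thus
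\[
y_3^{[\bar\ell]}=\Delta u_1^{[\ell]}.
\]
\item \emph{Compute-forward, $\ell\le\min\{d,t\}$.} Since $\ell\le n_c$ and $z^{[\ell]}=0$, we have $y_3^{[\ell]}=u_2^{[\ell]}$. Since $\bar\ell>k$, we have $y_3^{[\bar\ell]}=\Delta w^{[\ell]}$. Thus
\[
y_3^{[\bar\ell]}+\Delta y_3^{[\ell]}=\Delta u_1^{[\ell]}.
\]
\item \emph{Neutralization, $\ell\in B$.} Here $\bar\ell=\ell\le n_c$, and
\[
y_3^{[\ell]}=\Delta w^{[\ell]}+\Delta u_2^{[\ell]}+u_2^{[\ell^*]}=\Delta u_1^{[\ell]}+u_2^{[\ell^*]}.
\]
The last term is zero unless $\ell^*$ is a stream used by source 2. In that event, $\ell^*>n_c\ge t>d$ shows that this stream is exclusive and is forwarded on level $\ell^*$, which the cross link does not reach. Then $y_3^{[\ell^*]}=\Delta u_2^{[\ell^*]}$, and
\[
\Delta y_3^{[\ell]}+y_3^{[\ell^*]}=\Delta^2u_1^{[\ell]}.
\]
\end{itemize}
In each case node 3 has $u_1^{[\ell]}(i)$ by the end of channel use $i+4$. This proves Lemma~\ref{lem:code}.\hfill$\square$

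\subsubsection{Achievable region}
By Lemmas~\ref{lem:feedback} and \ref{lem:code}, for every integer point of \eqref{eq:pentagon} the network \eqref{eq:model} conveys $NR_1$ and $NR_2$ bits in $N+4$ channel uses, by a linear code with the stated delay. These points are therefore achievable. They include the vertices $(0,0)$, $(k,0)$, $(k,t)$, $(t,k)$, and $(0,k)$, so the capacity region contains the whole polygon \eqref{eq:pentagon}.

It remains to check that \eqref{eq:region} implies \eqref{eq:pentagon}, that is,
\[
R_1+R_2\le k+t=\min\{2k,\ k+n_c,\ m+h\}.
\]
The bound $2k$ follows from \eqref{eq:single}, and $m+h$ is \eqref{eq:sumB}. If $k=m$ or $k=n_s$, the bound $k+n_c$ is \eqref{eq:sumA} or \eqref{eq:sumC}. Otherwise $k=n_r+n_f<m$, which forces $m=n_c$, and so $R_1+R_2\le2k\le k+n_c$. This proves Thm.~\ref{thm:inner}.\hfill$\square$

\section{Net Feedback Gain}
\label{sec:gain}
We have shown that the capacity region is the polygon \eqref{eq:pentagon}, with sum-capacity $k+t$. Replacing $(n_r,n_f)$ by $(\min\{n_r+n_f,m\},0)$ changes none of $m$, $h$, $k$, and $t$. A feedback level is thus worth exactly one more relay-destination level, until the relay reaches all $m$ levels.

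If $n_c\le n_r$, the relay already reaches them all, and feedback does not enlarge the region. If $n_c>n_r$, then $k\le m=n_c$, and the sum-capacity equals
\[
\min\{2k,\ m+h\}=\min\big\{2(n_r+n_f),\ 2n_s,\ 2n_c,\ \max\{n_c,n_s\}\big\}.
\]
As long as the first term remains the minimum, each feedback level adds one shared stream, and hence two bits of sum-rate. This is the net gain found in \cite{CST}.

\section{Summary}
\label{sec:summary}
In the symmetric linear deterministic BFN, feedback lets the sources transmit on behalf of the relay without changing what the relay hears. Once this is used to remove the feedback, the encoder \eqref{eq:enc} and the relay map \eqref{eq:relay} attain all vertices of the capacity region, for every choice of the channel parameters.

\begin{thebibliography}{99}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp. 1204--1216, 2000.

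\bibitem{AH}
A.~S. Avestimehr and T.~Ho, ``Approximate capacity of the symmetric half-duplex Gaussian butterfly network,'' in \emph{Proc. IEEE Information Theory Workshop}, 2009, pp. 311--315.

\bibitem{ADT}
A.~S. Avestimehr, S.~Diggavi, and D.~Tse, ``A deterministic approach to wireless relay networks,'' in \emph{Proc. Allerton Conference}, 2007.

\bibitem{CST}
A.~Chaaban, A.~Sezgin, and D.~Tuninetti, ``Achieving net feedback gain in the butterfly network with a full-duplex bidirectional relay,'' arXiv:1207.6540, 2012.

\bibitem{CSTbook}
A.~Chaaban, A.~Sezgin, and D.~Tuninetti, ``Achieving net feedback gain in the linear-deterministic butterfly network with a full-duplex relay,'' in \emph{Information Theory, Combinatorics, and Search Theory}, LNCS vol.~7777, Springer, 2013, pp. 167--208.

\bibitem{Tuninetti}
D.~Tuninetti, ``An outer bound for the memoryless two-user interference channel with general cooperation,'' in \emph{Proc. IEEE Information Theory Workshop}, 2012.

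\bibitem{GCS}
S.~Gherekhloo, A.~Chaaban, and A.~Sezgin, ``Cooperation for interference management: A GDoF perspective,'' arXiv:1505.05277, 2015.

\bibitem{CEG}
T.~M. Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp. 572--584, 1979.

\bibitem{NG}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp. 6463--6486, 2011.

\bibitem{MDFT}
S.~Mohajer, S.~N. Diggavi, C.~Fragouli, and D.~N.~C. Tse, ``Transmission techniques for relay-interference networks,'' in \emph{Proc. Allerton Conference}, 2008, pp. 467--474.

\bibitem{YT}
E.~Yang and D.~Tuninetti, ``Interference channels with source cooperation in the strong cooperation regime: Symmetric capacity to within 2 bits/s/Hz with dirty paper coding,'' in \emph{Proc. Asilomar Conference on Signals, Systems and Computers}, 2011.

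\bibitem{PV}
V.~M. Prabhakaran and P.~Viswanath, ``Interference channels with source cooperation,'' arXiv:0905.3109, 2009.

\bibitem{WT}
I-H. Wang and D.~N.~C. Tse, ``Interference mitigation through limited transmitter cooperation,'' arXiv:1004.5421, 2010.

\end{thebibliography}

\appendix[Proof of Theorem 1]
Fix a code of length $N$. Let $\mathcal G$ be the set of message pairs for which both destinations decode correctly, and let $P_c$ be its probability. All signals are functions of $(M_1,M_2)$. We say that one quantity \emph{determines} another if, on $\mathcal G$, the second is a function of the first. Thus $Y_3^N$ determines $M_1$, and $Y_4^N$ determines $M_2$.

If a list of $NL$ bits determines both messages, then $|\mathcal G|\le2^{NL}$, so that $P_c\le2^{N(L-R_1-R_2)}$. If the list together with $M_2$ determines $M_1$, the same count for each value of $M_2$ gives $P_c\le2^{N(L-R_1)}$. For an achievable pair we have $P_c\to1$, and hence $R_1+R_2\le L$ or $R_1\le L$, respectively. It remains to exhibit the lists.

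Let $V_j=\mathbf S^{q-n_c}X_j$, which has $n_c$ bits per channel use. Let $T$ consist of $\mathbf S^{q-n_r}X_r(i)$ and $\mathbf S^{q-n_f}X_f(i)$ for $i=1,\dots,N$, which has $n_r+n_f$ bits per channel use. We need two facts.
\begin{itemize}
\item[(i)] $Y_0^N$ determines $T$, by the relay's encoding functions.
\item[(ii)] $T$ and either message determine the other message. Indeed, $T$ contains the feedback, so $(T,M_1)$ determines $X_1^N$, then $Y_4^N$, and then $M_2$. The other case is symmetric.
\end{itemize}

\emph{Bound \eqref{eq:single}.} By (i) and (ii), each of $Y_0^N$ and $T$, together with $M_2$, determines $M_1$. So does $Y_3^N$. These lists have $n_s$, $n_r+n_f$, and $m$ bits per channel use, whence $R_1\le k$. By symmetry, $R_2\le k$.

\emph{Bound \eqref{eq:sumA}.} The list $(Y_3^N,V_1^N+V_2^N)$ has $m+n_c$ bits per channel use. It determines both messages, because $Y_4=Y_3+V_1+V_2$.

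\emph{Bound \eqref{eq:sumC}.} The list $(Y_0^N,V_2^N)$ has $n_s+n_c$ bits per channel use. It determines $T$ by (i), hence $Y_3^N$ and $M_1$, and hence $M_2$ by (ii).

\emph{Bound \eqref{eq:sumB}.} Take $Y_3^N$ and the hidden levels of $X_2^N$, a list with $m+h$ bits per channel use. It determines $M_1$. We show by induction on $i$ that it also determines $V_2(i)$ and $Y_0(i)$. From $Y_0^{i-1}$ we get $X_r(i)$ and $Y_1^{i-1}$, and with $M_1$ we get $X_1(i)$. Next, $V_2(i)=Y_3(i)+\mathbf S^{q-n_r}X_r(i)$. Together with the hidden levels, this gives the top $n_s$ bits of $X_2(i)$, and therefore $Y_0(i)$. The list thus determines $(Y_0^N,V_2^N)$, which determines both messages by the previous paragraph.

All achievable pairs therefore satisfy \eqref{eq:region}. Since this region is closed and convex, it contains the capacity region.\hfill$\square$

\end{document}
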